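# Two phase transitions in the learning frontier of hidden Markov trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abraham, Gassiat and Naulet showed that a two-state hidden Markov chain becomes learnable at sample size $\delta^{-2}\epsilon^{-4}\zeta^{-6}$. Here $\delta$, $\epsilon$ and $\zeta$ bound from below the transition probabilities, the modulus of the second eigenvalue and the distance between the emission laws. We determine how far this frontier can move when the chain branches, with at most $b$ children per vertex. If $b\epsilon^2<1$, no tree gains more than a constant factor. If $b\epsilon^2>1$, the exponent of $1/\delta$ falls from $2$ to $1$. The exponent of $1/\zeta$ stays at $6$ until a second threshold, $b\epsilon^3=1$, beyond which it equals $2\log b/\log(b\epsilon^2)$. The lower bounds hold on every tree. Complete trees attain them up to constants below the first threshold, and up to a power of $\log(1/\delta)$ above it.

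## I. Introduction

### A. Context and motivation

Two unknown multinomial populations cannot be recovered from independent draws of their mixture, but they can be recovered when the labels form a Markov chain. The cost was found in [1]: near independence, the number of observations must be of order $\delta^{-2}\epsilon^{-4}\zeta^{-6}$, and the frequencies of three consecutive symbols then suffice.

Since these bounds match, an improvement near independence must come from the structure of the dependence. The natural candidate is a hidden Markov tree, which has the same parameters and the same law along each line of descent. Such models are used for wavelet coefficients [3] and in biology (see [4]). We ask how many observations the best tree can save.

### B. Contribution

Theorem 1 answers this question for the transition probabilities. The best sample size over all trees with at most $b$ children per vertex behaves as follows.

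| Regime | As $\zeta\to0$ | As $\delta\to0$ |
|---|---|---|
| $b\epsilon^2<1$ | $\zeta^{-6}$ | $\delta^{-2}$ |
| $b\epsilon^3<1<b\epsilon^2$ | $\zeta^{-6}$ | $\delta^{-1+o(1)}$ |
| $b\epsilon^3=1$ | $\zeta^{-6}/\log(1/\zeta)$ | $\delta^{-1+o(1)}$ |
| $b\epsilon^3>1$ | $\zeta^{-2\log b/\log(b\epsilon^2)}$ | $\delta^{-1+o(1)}$ |

For binary trees the thresholds are $\epsilon\approx0.707$ and $\epsilon\approx0.794$. At $\epsilon=0.9$, the exponent $6$ is replaced by about $2.87$.

The main step is Proposition 1, a bound on Fisher information that holds on an arbitrary tree, on either side of both thresholds, uniformly in the rarity of a state.

### C. Related work

The frontier of [1] was extended to nonparametric emissions in [2]. Separation exponents for chains with more states are studied in [5]. For independent samples from a weak-signal latent model, [6] relates the sample complexity to the first moment order that identifies the parameter. This always gives an even integer exponent, whereas ours varies continuously.

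For hidden Markov trees with a fixed parameter, Weibel [4] proves consistency of the maximum likelihood estimator, and asymptotic normality under fast mixing. The approach to independence is not quantified there.

The condition $b\epsilon^2=1$ is the Kesten–Stigum threshold [7], [8]. It decides whether the root can be inferred from very noisy leaves [9]. It also appears in the estimation of tree topologies [10], [11], and of the mean of an Ornstein–Uhlenbeck process on a tree [12]. To our knowledge, the rates above and the threshold $b\epsilon^3=1$ for this problem are new.

We borrow several ideas. The hard parameter pairs are essentially those of [1], and identification from three views goes back at least to [14]. Averaging over descendants comes from [7], and the percolation representation of the labels is classical [8]. Second-moment recursions for the posterior mean appear in [13]. We add recursions for its derivative and for the Fisher information, and a way to sum them on any tree.

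### D. Organisation of the paper

Sections II and III give the model and the main theorem. Section IV introduces the coordinates in which the information is bounded. Sections V and VI state the upper and lower bounds, and Section VII lists what remains open. Section VIII contains the proofs.

### E. Notation

The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $b,K,L,\epsilon$ and, in upper bounds, on the error probability $\alpha$. They never depend on $\delta$, $\zeta$ or the tree. For any $\epsilon_1<b^{-1/2}$ they are uniform in $\epsilon\le\epsilon_1$.

## II. Setting

Fix $b,K\ge2$ and $L\in(0,1)$. A *$b$-tree* is a finite rooted tree with at most $b$ children per vertex, and $n$ denotes its number of vertices. It is *complete* of depth $H$ if generation $j$ has $b^j$ vertices for $0\le j\le H$ and there are no further generations.

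Let $\theta=(p,q,f_0,f_1)$, and put
$$Q=\begin{pmatrix}1-p&p\\ q&1-q\end{pmatrix},\qquad \lambda=1-p-q,\qquad \pi=\frac p{p+q},\qquad \psi=(1-\pi)f_0+\pi f_1 .$$
The root has a Bernoulli$(\pi)$ label. Labels $X_v\in\{0,1\}$ propagate independently along the edges according to $Q$. Given the labels, the variables $Y_v\in\{1,\dots,K\}$ are independent with laws $f_{X_v}$. The tree is known, and one realisation of $(Y_v)$ is observed. A path gives the model of [1], whose parameter class we keep:
$$\Theta_L=\{\theta:\ p,q\ge\delta,\ \ \epsilon\le|\lambda|\le1-L,\ \ \|f_0-f_1\|\ge\zeta\}.$$
Throughout, $0<\epsilon<1-L$, $\delta\le L/6$ and $\zeta\le 1/(2K)$.

The loss is the relative error up to label switching,
$$\ell(\hat\theta,\theta)=\min\Big\{\big|\log\tfrac{\hat p}p\big|\vee\big|\log\tfrac{\hat q}q\big|,\ \ \big|\log\tfrac{\hat p}q\big|\vee\big|\log\tfrac{\hat q}p\big|\Big\},$$
which is a pseudometric. On a path with small $\epsilon$ and $\zeta$, its minimax rate is $(n\delta^2\epsilon^4\zeta^6)^{-1/2}$, by [1, Theorems 2 and 3].

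## III. Main results

When $b\epsilon^2>1$, define
$$\gamma=\frac{\log b}{\log(b\epsilon^2)}\in(1,\infty),$$
so that $\gamma<3$ exactly when $b\epsilon^3>1$. The information per vertex is measured by
$$J=\begin{cases}\delta^2\epsilon^4\zeta^6&\text{if } b\epsilon^2<1,\\ \delta^2\zeta^6+\delta\zeta^{2\gamma}&\text{if } b\epsilon^2>1,\ b\epsilon^3\ne1,\\ \delta^2\zeta^6\log(1/\zeta)+\delta\zeta^6&\text{if } b\epsilon^3=1.\end{cases}$$
Set $J'=J$ if $b\epsilon^2<1$, and $J'=J/\log^\gamma(1/\delta)$ if $b\epsilon^2>1$.

**Theorem 1.** *Let $b\epsilon^2\neq1$. There are $c,\zeta_1>0$ such that, for $\zeta\le\zeta_1$ and every $b$-tree,*
$$\inf_{\check\theta}\sup_{\theta\in\Theta_L}\mathbb P_\theta\Big(\ell(\check\theta,\theta)\ge c\big(1\wedge (nJ)^{-1/2}\big)\Big)\ge\frac14 .$$
*Conversely, for each $\alpha\in(0,1)$ there is $C$ such that, on every complete $b$-tree with $nJ'\ge C$, some estimator satisfies*
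$$\sup_{\theta\in\Theta_L}\mathbb P_\theta\Big(\ell(\hat\theta,\theta)>C(nJ')^{-1/2}\Big)\le\alpha .$$

Fix a sufficiently small accuracy $E>0$. Let $n_*$ be the smallest size of a $b$-tree on which some estimator has $\sup_{\Theta_L}\mathbb P_\theta(\ell\ge E)\le1/5$.

**Corollary 1.** *For fixed $\delta$ and $\epsilon$, as $\zeta\to0$,*
$$n_*\asymp\begin{cases}\zeta^{-6}&\text{if } b\epsilon^3<1,\\ \zeta^{-6}/\log(1/\zeta)&\text{if } b\epsilon^3=1,\\ \zeta^{-2\gamma}&\text{if } b\epsilon^3>1.\end{cases}$$
*For fixed $\epsilon$ and $\zeta\le\zeta_1$, as $\delta\to0$, we have $n_*\asymp\delta^{-2}$ if $b\epsilon^2<1$, and $n_*=\delta^{-1+o(1)}$ if $b\epsilon^2>1$.*

Here is a heuristic for the second threshold. The observations $h$ generations below a vertex describe its label with signal-to-noise ratio $\zeta^2(b\epsilon^2)^h$. Pair correlations do not identify $\pi$, so three such views are needed. About $nb^{-h}$ vertices have descendants that far below them. This suggests a total information of
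$$\sum_h nb^{-h}\min\{1,\zeta^2(b\epsilon^2)^h\}^3 .$$
Before the minimum saturates, successive terms have ratio $(b\epsilon^3)^2$.

The upper bound follows this picture. The lower bound must exclude every other use of the data, on every tree. We reveal the labels of the vertices at which the signal is strong, and show that there are few of them. On the remaining pieces we bound the Fisher information by a recursion.

## IV. Change of parametrisation

Standardise the labels by putting
$$\sigma(j)=\frac{j-\pi}{\sqrt{\pi(1-\pi)}},\qquad \sigma_v=\sigma(X_v).$$
Then $\mathbb E[\sigma_w\mid X_v]=\lambda\sigma_v$ for a child $w$ of $v$. The emissions can be written $f_j=\psi\,(1+\sigma(j)\chi)$, for a function $\chi$ centred under $\psi$. In the coordinates $(\pi,\lambda,\psi,\chi)$, the law of any two observations is free of $\pi$.

We therefore move $\pi$ alone. For $0\le t\le\log2$, define $\theta_t$ by
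$$\pi=\frac{\delta e^t}{1-\epsilon},\qquad\lambda=\epsilon,\qquad\psi\equiv\frac1K,\qquad\chi=K\zeta\sqrt{\frac{\delta}{1-\epsilon}}\;(1,-1,0,\dots,0).$$
Then $p=\delta e^t$, $\pi\le1/3$, $q\ge2p$ and $\|f_0-f_1\|\ge\zeta$. Moreover,
$$|\sigma(j)\chi|\le\tfrac12,\qquad|\chi|\le1,\qquad \mathbb E_\psi\chi^2\le\pi z,\qquad\text{where } z=2K\zeta^2. \tag{1}$$
In particular $\theta_t\in\Theta_L$, and $\pi\asymp\delta$.

**Proposition 1.** *Let $b\epsilon^2\ne1$. There are $C,\zeta_1>0$ such that, for $\zeta\le\zeta_1$ and every $b$-tree, the Fisher information of $(Y_v)$ about $t$ satisfies $I(t)\le CnJ$ on $[0,\log2]$.*

**Remark 1.** For weakly dependent chains, [1, Propositions 1 and 2] bound the relative entropy by $n$ times the squared distance between the laws of three consecutive observations. On complete trees with $b\epsilon^3>1$, no such bound holds for blocks of any fixed size. Indeed, fix $\delta$. A block has density $\mathbb E\prod_v(1+\sigma_v\chi(y_v))$ with respect to the uniform law, so its law changes by $O(\zeta^3)$ along the curve. Yet Theorem 1 distinguishes the endpoints with $n\asymp\zeta^{-2\gamma}\ll\zeta^{-6}$.

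## V. Upper bounds

We cut the tree into hidden chains of length three. Above the Kesten–Stigum threshold, their initial labels are not close enough to stationarity for the estimator of [1] to apply. We use moment equations that hold for any initial law.

Let $\hat{\mathbb E}$ and $\widehat{\mathrm{Cov}}$ refer to an empirical distribution of triples $(G_1,G_2,G_3)$ of vectors in $\mathbb R^K$. Keep only the coordinate $k$ that maximises $|\widehat{\mathrm{Cov}}(G_1(k),G_2(k))|$, and set
$$\hat\lambda=\frac{\widehat{\mathrm{Cov}}(G_1,G_3)}{\widehat{\mathrm{Cov}}(G_1,G_2)},\qquad\hat g=\frac{\hat{\mathbb E}G_3-\hat\lambda\hat{\mathbb E}G_2}{1-\hat\lambda},\qquad\tilde G_i=G_i-\hat g,$$
$$\hat\kappa=\frac{\widehat{\mathrm{Cov}}(G_1,\tilde G_2\tilde G_3)}{\widehat{\mathrm{Cov}}(G_1,G_3)},\qquad\hat\omega=\frac{\hat{\mathbb E}[\tilde G_2\tilde G_3]}{\hat\lambda}-\hat\kappa\,\hat{\mathbb E}\tilde G_2,\qquad\hat\pi=\frac12-\frac{|\hat\kappa|}{2\sqrt{\hat\kappa^2+4\hat\omega}} .$$
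Return $\hat p=(1-\hat\lambda)\hat\pi$ and $\hat q=(1-\hat\lambda)(1-\hat\pi)$. If these are undefined or not positive, return arbitrary values.

**Lemma 1.** *Let $\pi\le1/2$ and $0<|\lambda|\le1-L$. Let $(X_1,X_2,X_3)$ be a chain with matrix $Q$ and $\mathbb P(X_1=1)=\bar\pi$, where $\bar\pi\le\Gamma\pi$ and $\bar\pi(1-\bar\pi)\ge\pi/\Gamma$. Given the chain, let the $G_i$ be independent with means $g_{X_i}$. Put $\bar g=(1-\pi)g_0+\pi g_1$ and $a=\|g_1-g_0\|_\infty>0$. Suppose that*
$$\Big|(\hat{\mathbb E}-\mathbb E)\prod_{i\in B}\big(G_i(k)-\bar g(k)\big)\Big|\le\eta\,\pi\lambda^2a^{|B|}\qquad\text{for all } k \text{ and } B\subseteq\{1,2,3\}. \tag{2}$$
*If $\eta\le\eta_0(L,\Gamma)$, then $\ell(\hat\theta,\theta)\le C(L,\Gamma)\eta$.*

**Theorem 2.** *Let the tree be complete and let $\alpha\in(0,1)$. In each case below, whenever $nJ_0\ge C$, some estimator satisfies $\sup_{\Theta_L}\mathbb P_\theta\big(\ell>C(nJ_0)^{-1/2}\big)\le\alpha$.*

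1. *$J_0=\delta^2\epsilon^4\zeta^6$, for any $\epsilon$.*
2. *$J_0=\delta\,\big(\zeta^2/\log(1/\delta)\big)^\gamma$, if $b\epsilon^2>1$.*
3. *$J_0=\delta^2\zeta^6\log(1/\zeta)$, if $b\epsilon^3=1$ and $\delta\log(1/\zeta)\ge1$.*

In the first case the $G_i$ are single observations. In the second they are thresholded averages over distant descendants. The third estimator combines logarithmically many distances.

## VI. Lower bounds

**Theorem 3.** *Under the assumptions of Proposition 1, there is $c>0$ such that, on every $b$-tree, with $t=2c\,(1\wedge(nJ)^{-1/2})$,*
$$\inf_{\check\theta}\max_{\theta\in\{\theta_0,\theta_t\}}\mathbb P_\theta\big(\ell(\check\theta,\theta)\ge t/2\big)\ge\frac14 .$$

The two hypotheses share $\lambda$, $\psi$ and $\chi$. The bound therefore applies even when the law of every pair of observations is known exactly.

## VII. Conclusions and future directions

Below the Kesten–Stigum threshold, all three exponents of [1] are unimprovable by branching. Above it, the costs of a rare state and of close emissions fall at different points. For fixed $\delta$ and small $\zeta$, the best sample size is determined up to constants for every $\epsilon<1-L$.

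Some questions remain. Our bounds differ by up to $\log^\gamma(1/\delta)$ above the first threshold, and we have not treated $\delta\to0$ at $b\epsilon^2=1$. The last two estimators of Theorem 2 are tuned using $\delta$, $\epsilon$ and $\zeta$. Finally, we have not determined the rates for the emission laws.

## VIII. Proofs

### A. Proof of Proposition 1

Here $\lambda=\epsilon$, and a dot denotes $\partial/\partial t$, so that $\dot\pi=\pi$. For a function $g$ on the vertices, let $Ag(v)$ be the sum of $g$ over the children of $v$. Note that $\sum_vAg(v)\le\sum_vg(v)$ when $g\ge0$.

Let $P_v$ be the law of the observations in the subtree rooted at $v$, and let $I_v$ be its Fisher information. Let $M_v$ be the conditional mean of $\sigma_v$ given those observations, viewed as a function of the data and of $t$. Put
$$R_v=\mathbb EM_v^2,\qquad\beta_v=\mathbb E\dot M_v,\qquad V_v=\operatorname{Var}\dot M_v .$$
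By Bayes' formula, those observations have density $1+\sigma_vM_v$ with respect to $P_v$, given $X_v$. Given instead the label of the parent $v'$, their density is $1+\lambda\sigma_{v'}M_v$, which is at least $1-\lambda\ge L$.

#### a) The recursion at one vertex

**Lemma 2.** *Suppose $\lambda^2AR(v)\le\pi y$ and $x:=z+y\le1$. Put $e=\lambda^2A(V+\beta^2)(v)$. Then, with constants depending only on $b$ and $L$,*
$$R_v\le\pi(x+C_0x^{3/2}),\tag{3}$$
$$\sqrt{V_v}\le\lambda\sqrt{AV(v)}+C\sqrt{xe+\pi xy},\tag{4}$$
$$I_v+(1-\tfrac L2)\beta_v^2\le AI(v)+\lambda^2A\beta^2(v)+C(\pi xe+\pi^2xy^2).\tag{5}$$

*Proof.* Let $w_1,w_2,\dots$ be the children of $v$. Put $m_0=\chi(Y_v)$, $m_i=\lambda M_{w_i}$ and $m_B=\prod_{i\in B}m_i$. Under $\nu=\psi\otimes\bigotimes_iP_{w_i}$, the $m_i$ are independent and centred. In this proof, $\|\cdot\|$ is the norm of $L^2(\nu)$. By (1) and the hypotheses,
$$\sum_{i\ge0}\|m_i\|^2\le\pi x,\qquad\sum_{i\ge1}\|m_i\|^2\le\pi y,\qquad\dot m_0=0,\qquad\sum_i\|\dot m_i\|^2=e .$$
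Also $|m_i|\le\pi^{-1/2}$ and $|M_v|\le\pi^{-1/2}$. The moments $\mu_l=\mathbb E\sigma_v^l$ satisfy $\mu_1=0$, $\mu_2=1$ and $|\mu_l|+|\dot\mu_l|\lesssim\pi^{1-l/2}$ for $2\le l\le b+2$.

Averaging $\prod_i(1+\sigma_vm_i)$ over $X_v$ gives $dP_v/d\nu=D$ and $M_v=(S+N)/D$, where
$$D=1+\sum_{|B|\ge2}\mu_{|B|}m_B,\qquad S=\sum_im_i,\qquad N=\sum_{|B|\ge2}\mu_{|B|+1}m_B .$$
The product form shows that $D\ge L^b/2$. For $|B|=l\geq 2$ and $i\in B$, independence gives
$$\|m_B\|^2\le\pi^lxy^{l-1},\qquad\|\dot m_i\,m_{B\setminus i}\|^2\le e(\pi x)^{l-1}.$$
Using $\dot\mu_2=0$, we obtain
$$\|N\|^2\lesssim\pi xy,\qquad\|\dot N\|^2\lesssim xe+\pi xy,\qquad\|\dot D\|^2\lesssim\pi xe+\pi^2xy^2. \tag{6}$$

Let $g$ depend only on the $i$th factor of $\nu$. Expanding $D-1$, and bounding $|m_i|$ by $\pi^{-1/2}$ wherever it occurs, gives
$$\|g(D^{-1/2}-1)\|\lesssim\|g(D-1)\|\lesssim\sqrt x\,\|g\|. \tag{7}$$
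Hence $\sqrt{R_v}=\|(S+N)/\sqrt D\|\le\sqrt{\pi x}\,(1+C\sqrt x)$, which proves (3).

Next, $D\dot M_v=\dot S+F$, where $F=\dot N-M_v\dot D$ satisfies $\|F\|^2\lesssim xe+\pi xy$. Put $\bar\beta=\mathbb E_\nu\dot S=\lambda A\beta(v)$. Then $\bar\beta^2\le be$ and $\|\dot S-\bar\beta\|^2=\lambda^2AV(v)$. We have
$$\sqrt{V_v}\le\big\|\sqrt D\,(\dot M_v-\bar\beta)\big\|=\Big\|\frac{(\dot S-\bar\beta)+F-\bar\beta(D-1)}{\sqrt D}\Big\| .$$
Applying (7) to each $\dot m_i-\mathbb E_\nu\dot m_i$ and to the constant $\bar\beta$ proves (4).

Every term of $\dot N$ contains an undifferentiated factor $m_i$, so $\mathbb E_\nu\dot N=0$. Since $\|M_v\|^2\lesssim R_v\le1$,
$$|\beta_v-\bar\beta|=|\mathbb E_\nu[M_v\dot D]|\lesssim\|\dot D\|,\qquad\text{and so}\qquad(1-\tfrac L2)\beta_v^2\le\bar\beta^2+C\|\dot D\|^2. \tag{8}$$

Finally, differentiate $\log P_v=\log\psi+\sum_i\log P_{w_i}+\log D$ twice. The $P_{w_i}$ are marginals of $P_v$, so
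$$I_v=AI(v)+\mathbb E_\nu[\dot D^2/D]-\mathbb E_\nu\ddot D .$$
The only terms of $\ddot D$ with no undifferentiated factor $m_i$ are the $2\dot m_i\dot m_j$, $i<j$. Therefore $\mathbb E_\nu\ddot D=\bar\beta^2-\lambda^2A\beta^2(v)$. Adding (8) and using (6) proves (5). ∎

The term $\beta_v^2$ on the left of (5) is important. A direct recursion for $\beta$ loses a factor $b\lambda$ per generation. In (5), the coefficient of $\beta^2$ is larger on the left than on the right, so summation controls $\beta$ together with $I$.

#### b) Trees on which the signal stays weak

For $\Lambda>0$ let $\mathcal G_\Lambda=\sum_{d\ge0}\Lambda^dA^d$, which is a finite sum. Fix $\Lambda\in(\lambda^2,1)$, to be chosen below, and write $\mathcal G=\mathcal G_\Lambda$. For functions $x,y\ge0$ on the vertices, put
$$\mathcal H=\langle x,y^2\rangle+\lambda^2\langle x,A\mathcal G(xy)\rangle .$$

**Lemma 3.** *Let $x_*>0$ be a small enough constant. Suppose that, on a $b$-tree with root $o$, we have $x=z+y\le x_*$ and $y\ge\lambda^2A(x+C_0x^{3/2})$. Then*
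$$R_o\lesssim\pi,\qquad I_o\lesssim\pi^2\mathcal H,\qquad\beta_o^2+V_o\lesssim\pi^2\mathcal H+\pi\,\mathcal G(x^2)(o).$$

*Proof.* By (3) and induction from the leaves, Lemma 2 applies at every vertex with the values $x_v,y_v$. This gives the first bound.

Square (4), using $(r+s)^2\le(1+\tau)r^2+(1+1/\tau)s^2$ with $\tau$ small. For small $x_*$ we get $V\le\Lambda AV+C(A\beta^2+\pi xy)$. Iterating,
$$V\lesssim\mathcal G(A\beta^2+\pi xy). \tag{9}$$
Now sum (5) over all vertices. Since $\lambda^2\le1-L$,
$$I_o+\tfrac L2\sum_v\beta_v^2\ \lesssim\ \pi^2\langle x,y^2\rangle+\pi\lambda^2\langle x,A(V+\beta^2)\rangle\ \lesssim\ \pi^2\mathcal H+x_*\sum_v\beta_v^2 ,$$
where the second step uses (9). The constants do not depend on $x_*$, so the last term can be absorbed on the left. Thus $I_o+\sum_v\beta_v^2\lesssim\pi^2\mathcal H$, and (9) at $o$ completes the proof. ∎

#### c) Revealing the strong vertices

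On the given tree, define from the leaves upwards
$$x=\min\{x_*,\ z+\lambda^2A(x+C_0x^{3/2})\},\qquad y=x-z, \tag{10}$$
taking $\zeta_1$ so small that $z<x_*$. Call $v$ *strong* if $x_v=x_*$. These definitions do not involve $t$.

The labels can be generated as follows. Each edge is open with probability $\lambda$, independently. A vertex copies its parent through an open edge, and otherwise draws a fresh Bernoulli$(\pi)$ label. Let $W$ be the set of vertices that are strong or are joined to a strong descendant by an open path. Then
$$\mathbb E|W|\le L^{-1}\,\#\{\text{strong vertices}\}. \tag{11}$$

Reveal the states of the edges joining vertices of $W$ to their parents, and then the labels on $W$. This can only increase the Fisher information, which we bound by the chain rule.

The law of the revealed edge states is free of $t$. They can be explored from the leaves upwards, since membership of $v$ in $W$ is decided by the edges already revealed below $v$. The unrevealed edges therefore remain independent, each open with probability $\lambda$.

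Given the revealed edges, the labels on $W$ are copies of at most $|W|$ independent Bernoulli$(\pi)$ variables, each of information $\pi/(1-\pi)$. Each $Y_v$ with $v\in W$ adds expected information $O(\pi)$, by (1) and $|\dot\sigma(j)|\le|\sigma(j)|$.

Now consider a component of the complement of $W$, with top vertex $o$. Every edge leading from it down into $W$ is closed. Given what has been revealed, the observations on different components are thus independent. Compute $P_o$ and $M_o$ within the component. If $o$ is the root of the whole tree, the observations have law $P_o$ and contribute $I_o$. Otherwise $o$ has a parent $o'\in W$, and they have density $1+\lambda\sigma_{o'}M_o\ge L$ with respect to $P_o$. Their score is
$$\partial_t\log P_o+\lambda\,\frac{\dot\sigma_{o'}M_o+\sigma_{o'}\dot M_o}{1+\lambda\sigma_{o'}M_o},$$
and its mean square, averaged over $X_{o'}$, is $O(I_o+R_o+\beta_o^2+V_o)$.

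No component contains a strong vertex, and removing children only decreases $A$ on nonnegative functions. So Lemma 3 applies to each component with the weights (10). At most $b|W|$ components have a parent in $W$. Summing, with $A$, $\mathcal G$ and $\mathcal H$ now taken on the whole tree,
$$I(t)\lesssim\pi^2\mathcal H+\pi\,\mathbb E|W|+\pi\,\mathbb E\langle\mathbf 1_W,A\mathcal G(x^2)\rangle. \tag{12}$$

#### d) The case $b\lambda^2<1$

Take $\Lambda=1-L/2$ and $\bar x=2z/(1-b\lambda^2)$. For small $\zeta_1$, we have $\bar x<x_*$ and $b\lambda^2(1+C_0\sqrt{\bar x})\le(1+b\lambda^2)/2$. Induction in (10) gives $x\le\bar x$, and then $y\lesssim\lambda^2z$. Hence $W$ is empty and $\mathcal H\lesssim n\lambda^4z^3$. By (12), $I(t)\lesssim n\delta^2\epsilon^4\zeta^6$.

#### e) The case $b\lambda^2>1$

We first count the vertices of large weight, by a standard weak-type interpolation argument. A vertex has at most $b^d$ descendants and at most one ancestor at distance $d$. For nonempty vertex sets $S,S'$, this gives
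$$\langle\mathbf 1_S,A^d\mathbf 1_{S'}\rangle\le\min\{b^d|S|,|S'|\}. \tag{13}$$
Multiply by $\lambda^{2d}$ and sum, splitting where $b^d=|S'|/|S|$. Both parts are geometric, and $b\lambda^2=b^{1/\gamma}$, so
$$\langle\mathbf 1_S,\mathcal G_{\lambda^2}\mathbf 1_{S'}\rangle\lesssim|S|^{1-1/\gamma}|S'|^{1/\gamma}. \tag{14}$$

Let $\Phi=\max_{S\ne\emptyset}|S|^{1/\gamma-1}\langle\mathbf 1_S,x\rangle$ and $S_s=\{v:x_v>s\}$. Then $|S_s|^{1/\gamma}\le\Phi/s$. Iterating (10) gives $x\le\mathcal G_{\lambda^2}(z+C_0x^{3/2})$. Writing $x^{3/2}=\frac32\int_0^{x_*}s^{1/2}\mathbf 1_{S_s}\,ds$ and applying (14),
$$\Phi\lesssim zn^{1/\gamma}+\sqrt{x_*}\,\Phi .$$
For small $x_*$, it follows that $\Phi\lesssim zn^{1/\gamma}$. With (11), we conclude that
$$|S_s|\lesssim nz^\gamma s^{-\gamma},\qquad\mathbb E|W|\lesssim nz^\gamma. \tag{15}$$

Choose $u\in(0,1)$ with $1-2/\gamma<u<1-1/\gamma$. If $\gamma<3$, require also $u<1/\gamma$, which is possible exactly in that case. Since $\lambda^2b^u<1$, we may fix $\Lambda\in(\lambda^2,b^{-u})$, and after it $x_*$ and $\zeta_1$.

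By (13), $\langle\mathbf 1_S,A\mathcal G\mathbf 1_{S'}\rangle\lesssim|S|^u|S'|^{1-u}$. Since $\gamma(1-u)<2$, (15) gives
$$\langle\mathbf 1_S,A\mathcal G(x^2)\rangle\lesssim|S|^u\int_0^1s\,|S_s|^{1-u}\,ds\lesssim|S|^u(nz^\gamma)^{1-u}. \tag{16}$$
By (15), (16) and Jensen's inequality, the last two terms of (12) are $O(\pi nz^\gamma)$.

It remains to bound $\mathcal H\le\sum_vx_v^3+\langle x,A\mathcal G(x^2)\rangle$. From (15),
$$\sum_vx_v^3\lesssim nz^3+nz^\gamma\int_z^1s^{2-\gamma}\,ds\lesssim\begin{cases}nz^\gamma&\text{if }\gamma<3,\\ nz^3\log(1/z)&\text{if }\gamma=3,\\ nz^3&\text{if }\gamma>3.\end{cases} \tag{17}$$
If $\gamma<3$, integrate (16) over the sets $S=S_s$. As $\gamma u<1$, this gives $\langle x,A\mathcal G(x^2)\rangle\lesssim nz^\gamma$.

If $\gamma\ge3$, then $u>1/3$, so $\Lambda b^{1/3}<1$. Hölder's inequality over ancestor–descendant pairs gives $\langle x,A^d(x^2)\rangle\le b^{d/3}\sum_vx_v^3$. Therefore $\langle x,A\mathcal G(x^2)\rangle\lesssim\sum_vx_v^3$.

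In every case $\mathcal H$ is bounded by a multiple of the right side of (17). Since $\pi\asymp\delta$ and $z\asymp\zeta^2$, (12) gives $I(t)\lesssim nJ$. ∎

### B. Proof of Theorem 2

*Proof of Lemma 1.* The estimator is unchanged by a common shift or rescaling of the $G_i$, so assume $\bar g=0$ and $a=1$. For a given coordinate, put
$$\Delta=g_1-g_0,\qquad\kappa=(1-2\pi)\Delta,\qquad\omega=\pi(1-\pi)\Delta^2,\qquad\bar v=\bar\pi(1-\bar\pi)\asymp\pi .$$
Both values $g_j=(j-\pi)\Delta$ solve $g^2=\kappa g+\omega$, and $\mathbb E[G_3\mid X_2]=\lambda g_{X_2}$. Consequently,
$$\mathbb EG_i=O(\pi),\qquad\mathbb EG_3=\lambda\mathbb EG_2,\qquad\mathbb E[G_2G_3]=\lambda(\kappa\,\mathbb EG_2+\omega),$$
$$\mathrm{Cov}(G_1,G_2)=\lambda\bar v\Delta^2,\qquad\mathrm{Cov}(G_1,G_3)=\lambda^2\bar v\Delta^2,\qquad\mathrm{Cov}(G_1,G_2G_3)=\kappa\lambda^2\bar v\Delta^2 .$$

For now, use (2) only for $|B|\le2$. The first two covariances are estimated with error $O(\eta\pi\lambda^2)$. Hence the selected coordinate has $|\Delta|\ge1/2$. For any such coordinate,
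$$\hat\lambda=\lambda(1+O(\eta)),\qquad\hat g=O(\eta\pi|\lambda|).$$
Replacing $G_2G_3$ by $\tilde G_2\tilde G_3$ changes the third empirical covariance by $-\hat g\,\widehat{\mathrm{Cov}}(G_1,G_2+G_3)=O(\eta\pi\lambda^2)$. Thus
$$\hat\kappa-\kappa=(1+O(\eta))\,\frac{(\hat{\mathbb E}-\mathbb E)[G_1G_2G_3]}{\lambda^2\bar v\Delta^2}+O(\eta). \tag{18}$$

Now (2) for $|B|=3$ gives $\hat\kappa=\kappa+O(\eta)$. This is the only property of $\hat\kappa$ used in the rest of the proof. Since $\mathbb EG_2=O(\pi)$, we get $\hat\omega=\omega+O(\eta\pi)=\omega(1+O(\eta))$. As $\kappa^2+4\omega=\Delta^2$,
$$\hat\pi=\pi+O(\eta),\qquad\hat\pi(1-\hat\pi)=\frac{\hat\omega}{\hat\kappa^2+4\hat\omega}=\pi(1-\pi)(1+O(\eta)).$$
So $1-\hat\pi$, $\hat\pi$ and $1-\hat\lambda$ all have relative error $O(\eta)$. ∎

#### a) Extracting short chains

By label symmetry, assume $\delta/2\le\pi\le1/2$. Order the children of each vertex. Let $Z_v^0\in\mathbb R^K$ be the indicator vector of $Y_v$. For $h\ge1$, let $Z_v^h$ be the empirical law of the $b^{h-1}$ observations that lie $h$ generations below $v$ through its last child.

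Fix $h\le H-5$. In each application, this inequality follows from $nJ_0\ge C$. The subtree of the root's first child has $m=b^{H-h-5}\asymp nb^{-h}$ vertices $o$ in generation $H-h-4$. From each of them, follow first children, and let $v_1,v_2,v_3$ be the vertices two, three and four steps down. Given the labels of $v_1,v_2,v_3$, the vectors $Z^h_{v_i}$ are independent, with laws given by a common kernel applied to $X_{v_i}$.

Let $\mathcal F$ be generated by the labels $X_o$ and by the observations in the subtree of the root's last child. We take $G_i$ to be a common $\mathcal F$-measurable function of $Z^h_{v_i}$. Given $\mathcal F$, the $m$ triples are independent. The average of their laws is as in Lemma 1, with
$$\bar\pi=\pi+\frac{\lambda^2}m\sum_o(X_o-\pi).$$
Always $\bar\pi\ge L\pi$ and $1-\bar\pi\ge L/2$. By Markov's inequality, $\bar\pi\le4\pi/\alpha$ with probability at least $1-\alpha/4$.

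Each empirical mean in (2) has conditional variance at most $1/m$ times the second moment of the corresponding product under the averaged law. We can therefore check (2) by Chebyshev's inequality.

#### b) Case 1

Take $h=0$ and $G_i=Z^0_{v_i}$. The products are bounded by $1$, and $\zeta/\sqrt K\le a\le1$. So (2) holds with probability at least $1-\alpha/2$ for $\eta\asymp(\sqrt n\,\delta\epsilon^2\zeta^3)^{-1}$, and Lemma 1 applies.

#### c) Case 2

For $h\ge1$, let $a_h=|\lambda|^h\|f_1-f_0\|_\infty$ and write
$$Z^h_v-\psi=(f_1-f_0)U_h+\xi. \tag{19}$$
Here $U_h$ is the average of $X_w-\pi$ over the vertices used. Given all the labels, each $\xi(k)$ is an average of $b^{h-1}$ independent centred indicators.

Put $U_0=X_v-\pi$. For $d\ge1$, the difference $U_d-\lambda U_{d-1}$ is an average of $b^{d-1}$ innovations $X_w-\mathbb E[X_w\mid X_{\text{parent}}]$. Given $X_v=j$, all these innovations are centred and orthogonal, with variances at most $\mathbb P(X_w=1\mid X_v=j)\le2\pi+j$. Since $b\lambda^2\ge b\epsilon^2>1$,
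$$\mathbb E[U_h\mid X_v=j]=\lambda^h(j-\pi),\qquad\mathbb E[U_h^2\mid X_v=j]\lesssim\lambda^{2h}(\pi+j). \tag{20}$$

Let $h$ be the least integer with $(b\epsilon^2)^h\zeta^2\ge16Kb\log(1/\delta)$, and put $\tau=\epsilon^h\zeta/(4\sqrt K)$. Then
$$\tau\le a_h/4,\qquad b^{h-1}\tau^2\ge\log(1/\delta)\ge1,\qquad m\delta\asymp nJ_0 .$$
Hoeffding's inequality gives
$$\mathbb E\big[(|\xi(k)|-\tau)_+^2\,\big|\,X\big]\le b^{1-h}\exp(-2b^{h-1}\tau^2)\le\delta^2\tau^2. \tag{21}$$

The pilot estimate $\check\psi=Z^H_{\rm root}$ is $\mathcal F$-measurable. By (19), (20) and $m\delta\ge1$,
$$\mathbb E\|\check\psi-\psi\|^2\lesssim\pi a_H^2+b^{-H}\lesssim\pi a_h^2 .$$
So $\|\check\psi-\psi\|^2\lesssim\pi a_h^2$ with probability at least $1-\alpha/4$. We work on this event.

Obtain $G_i$ by applying $s\mapsto\operatorname{sgn}(s)(|s|-\tau)_+$ to each coordinate of $Z^h_{v_i}-\check\psi$. This map moves no value by more than $\tau$, so $a_h/2\le a\le3a_h/2$. Moreover,
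$$|G_i(k)|\le\|f_1-f_0\|_\infty|U_h|+\|\check\psi-\psi\|+(|\xi(k)|-\tau)_+ .$$
By (20) and (21), $\mathbb E[G_i(k)^2\mid X_{v_i}=j,\mathcal F]\lesssim(\pi+j)a^2$. It follows that $\bar g(k)^2\lesssim\pi a^2$, so the same bound holds for $G_i(k)-\bar g(k)$.

By conditional independence and $\bar\pi\lesssim\pi$, each nonempty product in (2) has second moment $O(\pi a^{2|B|})$. Thus (2) holds with conditional probability at least $1-\alpha/2$ for $\eta\asymp(m\delta)^{-1/2}\asymp(nJ_0)^{-1/2}$, and Lemma 1 applies.

#### d) Case 3

We may assume that $\zeta$ is small, since otherwise Case 1 suffices. Put
$$h_1=\lfloor\log_b(1/\zeta)\rfloor,\qquad\eta=(n\delta^2\zeta^6h_1)^{-1/2},\qquad\eta'=\zeta^{1/2}\eta .$$
By assumption $\eta$ is small, so $H\ge2h_1+5$. For each $1\le h\le h_1$, use $G_i=Z^h_{v_i}$, for which $\bar g=\psi$ and $a=a_h$.

Divide (19) by $a_h$. By (20), the label term has conditional second moment $O(1)$. Given the labels, the noise term has variance $O(s_h)$, where $s_h=\zeta^{-2}b^{-h/3}\ge1$. For each coordinate, let $e_h=a_h^{-3}\hat{\mathbb E}[\xi_1\xi_2\xi_3]$ be the pure noise part of the third moment.

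Subtract $e_h$ from the normalised third moment. Each normalised error in (2) is then conditionally centred, with variance
$$O(s_h^2b^h/n)=O(\zeta^{5/3}h_1\delta^2\eta^2).$$
So, outside an event of probability $O(h_1^2\zeta^{2/3})$, all these errors are at most $\eta'\pi\lambda^2$, for all $h$ and all coordinates.

Apply (20) at the root, through its first child. Chebyshev's inequality shows that $\bar\pi\le2\pi$ for all $h$, outside an event of probability $O(h_1(1-L)^{2h_1}/\delta)$. Both exceptional probabilities tend to zero with $\zeta$, because $1/\delta\lesssim h_1$.

Select the coordinate at $h=1$ and use it for every $h$. Its normalised $|\Delta|$ does not depend on $h$ and is at least $1/2$. Let $\kappa_h=(1-2\pi)\lambda^h(f_1-f_0)(k)$, and let $\hat\kappa_h$ be its estimate. By (18),
$$\frac{\hat\kappa_h-\kappa_h}{a_h}=(1+O(\eta'))\,e_h'+O(\eta'),\qquad e_h'=\frac{e_h}{\lambda^2\bar v_h\Delta^2},$$
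where $\bar v_h\asymp\pi$ depends only on the labels.

Fix any coordinate with $|\Delta|\ge1/2$, and condition on all the labels. The $e_h'$ are centred, with variance $O(s_h^3b^h/(n\delta^2))=O(h_1\eta^2)$. They are also uncorrelated. Indeed, $e_h$ is a linear combination of products of centred independent variables attached to three distinct vertices. The last common ancestor of those vertices lies in generation $H-h-2$, so different values of $h$ involve different triples.

Take $\hat\lambda=\lambda(1+O(\eta'))$ from $h=1$, and set $\hat\kappa=h_1^{-1}\sum_h\hat\lambda^{1-h}\hat\kappa_h$. Then
$$\frac{\hat\kappa-\kappa_1}{a_1}=\frac1{h_1}\sum_h(\operatorname{sgn}\lambda)^{h-1}e_h'+O(h_1\eta')\Big(1+\frac1{h_1}\sum_h|e_h'|\Big).$$
By Chebyshev's and Markov's inequalities, with a union bound over coordinates, this is $O(\eta)$ outside a further event of probability $\alpha/2$. Use this $\hat\kappa$ to form $\hat\omega$ and $\hat\pi$ at $h=1$. The last paragraph of the proof of Lemma 1 gives $\ell=O(\eta)$. ∎

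### C. Proof of Theorem 3

Let $p_t$ be the mass function of the data under $\theta_t$. By Proposition 1,
$$\mathrm{TV}(p_0,p_t)\le\|\sqrt{p_t}-\sqrt{p_0}\|\le\frac12\int_0^t\sqrt{I(s)}\,ds\le Ct\sqrt{nJ}.$$
For small $c$, this is at most $1/2$, and $t\le\log2$. Since $p=\delta e^t$ and $q\ge2p$ along the curve, $\ell(\theta_0,\theta_t)\ge t$.

We finish with the usual two-point argument [15]. The events $\{\ell(\check\theta,\theta_0)<t/2\}$ and $\{\ell(\check\theta,\theta_t)<t/2\}$ are disjoint. The two error probabilities therefore sum to at least $1-\mathrm{TV}(p_0,p_t)\ge1/2$. ∎

### D. Proofs for Section III

*Proof of Theorem 1.* The lower bound follows from Theorem 3. For the upper bound, use Case 1 of Theorem 2 when $b\epsilon^2<1$. When $b\epsilon^2>1$, use Case 2 if the second term of $J$ is the larger. Otherwise use Case 1 if $b\epsilon^3\ne1$, and Case 3 if $b\epsilon^3=1$. Each time, $J_0\gtrsim J'$. ∎

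*Proof of Corollary 1.* The sizes of successive complete trees have bounded ratio. For $E\le c$, Theorem 1 therefore gives $1/J\lesssim E^2n_*\lesssim1/J'$, which proves the claims when $b\epsilon^2\ne1$. When $b\epsilon^2=1$, the upper bound $\zeta^{-6}$ follows from Case 1 of Theorem 2. The lower bound follows by increasing $\epsilon$ slightly, which shrinks $\Theta_L$. ∎
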